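\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\def\N{{\bf N}}
\def\R{{\bf R}}
\def\B{{\bf B}}
\def\E{{\bf E}}
\def\code#1{\mathbf{#1}}
\def\sem#1{\llbracket #1\rrbracket}
\def\mdl#1{\langle #1\rangle}
\def\tr#1#2#3{\{#1\}\;#2\;\{#3\}}
\def\rn#1{\,\mbox{\footnotesize[#1]}}
\def\col{\mathrm{col}}
\def\post{\mathrm{post}}
\def\Walk{\mathsf{Walk}}
\def\Guess{\mathsf{Guess}}
\def\Test{\mathsf{Test}}
\def\Spin{\mathsf{Spin}}
\def\Zero{\mathsf{Zero}}

\begin{document}

\title{False Alarms and Complexity of the Infinitary NRB Verification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The NRB verification logic has Presburger assertions, and rules that form
disjunctions of preconditions and conjunctions of postconditions over index
sets of unspecified size. We determine what it proves about goto-free
programs when those sets may be infinite. The logic is then sound and
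complete for a coloured transitions model that contains, and in general
exceeds, the real behaviour. For deterministic programs the model is exact
on terminating inputs, but on the remaining inputs a non-recursive program
can be credited with any arithmetical input/output relation. Although truth
of triples is only $\Pi^0_1$, derivability with at most $d$ nested infinite
inferences is $\Sigma^0_{2d+1}$-complete. Unrestricted derivability is
equivalent to true arithmetic for non-recursive programs and is
$\Pi^1_1$-complete for recursive ones, with or without Hoare's recursion
rule. Counting loop iterations and calls in one extra variable removes
every false alarm, provided that rule is available when the program is
recursive.
\end{abstract}

\pagestyle{plain}

\section{Introduction}

NRB is a Hoare logic whose postconditions distinguish the ways of leaving a
piece of code: normally, by $\code{return}$, by $\code{break}$, and so on.
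It was designed for finding defects in large bodies of C, and its errors
are meant to be one-sided. A triple that is true but cannot be derived is a
\emph{false alarm}. Breuer and Pickin \cite{BP} model programs as sets of
coloured transitions, and argue that every triple about a deterministic
program that holds in their model can be derived.

Two features of their system suggest the question treated here. The first
is that its terms are piecewise linear, so its assertions are those of
Presburger arithmetic. The completeness argument needs weakest
preconditions to be assertions, as in Cook's theorem \cite{Cook}, and in
Presburger arithmetic they need not be. In fact completeness is impossible
with finite derivations, because those can be enumerated and the true
triples cannot \cite{BT82}. The second feature is that the system contains
the rules
\[
\frac{\tr{p_i}{P}{q}\quad(i\in J)}{\tr{\bigvee_i p_i}{P}{q}}
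\qquad\qquad
\frac{\tr{p}{P}{q_i}\quad(i\in J)}{\tr{p}{P}{\bigwedge_i q_i}}
\]
with no stated bound on the index set. When $J$ may be infinite, the
enumeration argument no longer applies. \emph{What does the logic prove if
an inference may have infinitely many premises, while every assertion
remains a finite formula?} We have not found this question asked, for NRB
or for ordinary Hoare logic. It does not arise when arbitrary sets of
states serve as assertions, since the two rules are then redundant (see
\cite[Sect.~3]{Cousot}).

One might expect the answer `every true triple'. The true triples form a
$\Pi^0_1$ set, and a single use of the $\omega$-rule proves any true
$\Pi^0_1$ sentence of arithmetic. We show that the logic remains incomplete
and that derivability becomes much harder than truth. It is equivalent to
true arithmetic for non-recursive programs and $\Pi^1_1$-complete for
recursive ones. Throughout, programs have loops, breaks, returns,
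exceptions and subroutines, but no $\code{goto}$s. The lower bounds
therefore apply to the full logic too.

The closest earlier work concerns finite derivations. Bergstra and Tucker
\cite{BT84} calculated the semantics determined by Hoare's logic, and found
that it need be neither computable nor deterministic. The idea of reading a
model off the logic is theirs. Cousot \cite{Cousot} has recently described
nonstandard trace models, which leave the set of valid triples unchanged.
Shoham \cite{Shoham} and Monniaux \cite{Monniaux} proved the existence of
linear invariants undecidable, in different settings, by running a machine
alongside a quadratic computation. We borrow that device, and the bottom
level of our hierarchy is essentially Shoham's theorem. The new step is to
make the device into a quantifier that can be nested, which the infinitary
rules permit. Apt and Plotkin \cite{AP} showed that recursive ordinals are
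needed for total correctness under countable nondeterminism. We use a tree
search of the kind familiar from that setting, but our programs are
deterministic and our triples assert only partial correctness.

The paper is organised as follows. Section~\ref{sec:model} gives a model
for which the infinitary logic is sound and complete, for deterministic and
nondeterministic programs alike. Section~\ref{sec:det} characterises the
input/output relations that the model assigns to non-recursive
deterministic programs, and measures the effect of each nested infinite
inference. Section~\ref{sec:rec} treats recursion. Section~\ref{sec:clock}
shows that the expected answer does hold for programs that carry a clock,
given Hoare's rule in the recursive case.

In terms of alarms, the results say that a deterministic program raises
none falsely on an input for which it terminates. When it runs for ever,
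the logic may behave as though the run had finished and control had passed
on, carrying information about the whole infinite computation. A clock
prevents this because no integer can record the time at which such a run
finishes.

\section{Semantic Model}
\label{sec:model}

Fix finite sets $X$ of variables and $K$ of exception kinds. The set of
states is $S=\mathbb Z^X$, the set of colours is
$\star=\{\N,\R,\B\}\cup\{\E_k\mid k\in K\}$, and $T=\star\times S$ is the
set of \emph{outcomes}. We write $\iota s$ for the outcome $(\iota,s)$,
$\iota p$ for $\{\iota\}\times p$, and $\bar t$ for $T\setminus\{t\}$.

`Definable' means definable in Presburger arithmetic. A precondition is a
definable subset of $S$. By \cite[Prop.~1]{BP}, a postcondition is a set
$q\subseteq T$ whose component $q_\iota\subseteq S$ is definable for each
colour $\iota$. We write $q[\iota\mapsto m]$ for the result of replacing
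that component by $m$, and $\bot$ for the empty postcondition. A single
state or outcome in a triple stands for a singleton. We need one fact about
definability.

\begin{proposition}\label{prop:parabola}
Every definable subset of the parabola $\{(a,a^2)\mid a\in\mathbb Z\}$ is
finite. In particular, squaring on $\mathbb N$ is not definable.
\end{proposition}
\begin{proof}
Definable sets are semilinear \cite{GS}. An infinite semilinear set
contains three collinear points, and the parabola does not. \qed
\end{proof}

Programs are those of \cite{BP} without labels:
\begin{align*}
P::={}&\code{skip}\mid\code{return}\mid\code{break}\mid\code{throw}~k
 \mid x{=}e\mid P;P\mid b\to P\mid (P\shortmid P)\\
 &\mid\code{do}~P\mid\code{try}~P~\code{catch}(k)~P\mid\code{call}~h .
\end{align*}
The first five forms are \emph{atomic}. Terms $e$ are piecewise linear and
guards $b$ are definable. The loop $\code{do}~P$ repeats while $P$ ends
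normally, and ends normally when $P$ breaks. Sequences associate to the
right. We abbreviate $b\to P\shortmid\lnot b\to Q$ to
$\code{if}~b~\code{then}~P~\code{else}~Q$. A program comes with finitely
many subroutines $h$, with bodies $[h]$. It is \emph{deterministic} if
guards and choices occur, in it and in them, only as conditionals.

The colours in which a program may end are bounded by a set $\col(P)$. An
atomic statement has its own colour, which is $\N$ for $\code{skip}$ and
assignments. Guards change nothing, choice takes the union, and
\begin{align*}
\col(P;Q)&=(\col(P)\setminus\{\N\})\cup\col(Q),\\
\col(\code{try}~P~\code{catch}(k)~Q)&=(\col(P)\setminus\{\E_k\})\cup\col(Q),\\
\col(\code{do}~P)&=(\col(P)\setminus\{\B\})\cup\{\N\},\\
\col(\code{call}~h)&=\star\setminus\{\R,\B\}.
\end{align*}
As the subroutine rule of \cite{BP} presupposes, a body must be left by a
return or an exception: we require $\N,\B\notin\col([h])$.

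The real behaviour of $P$ is the relation $\sem P\subseteq S\times T$
between initial states and outcomes of terminating runs. For any relation
$r\subseteq S\times T$ we write $r(p)\subseteq T$ for the image of $p$. The
triple $\tr pPq$ is \emph{true} if $\sem P(p)\subseteq q$. We say that it
\emph{denies} the transition $s\mapsto t$ if $s\in p$ and $t\notin q$.

\begin{table}[t]
\caption{The infinitary NRB rules. All assertions are definable. The index
set $J$ may be empty, finite or infinite. We put
$q^\flat=q[\N\mapsto\emptyset,\,\B\mapsto\emptyset,\,\R\mapsto q_\N]$.}
\label{tab:rules}
\small
\begin{gather*}
\tr p{\code{skip}}{\N p}\qquad
\tr p{\code{return}}{\R p}\qquad
\tr p{\code{break}}{\B p}\\
\tr p{\code{throw}~k}{\E_k p}\qquad
\tr{p[e/x]}{x{=}e}{\N p}\\[1ex]
\frac{\tr pP{q[\N\mapsto m]}\quad\tr mQq}{\tr p{P;Q}q}\rn{seq}\qquad
\frac{\tr{b\land p}Pq}{\tr p{b\to P}q}\rn{grd}\\[1ex]
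\frac{\tr pP{q[\E_k\mapsto m]}\quad\tr mQq}
     {\tr p{\code{try}~P~\code{catch}(k)~Q}q}\rn{try}\qquad
\frac{\tr pPq\quad\tr pQq}{\tr p{P\shortmid Q}q}\rn{dsj}\\[1ex]
\frac{\tr pP{q[\N\mapsto p,\,\B\mapsto q_\N]}}{\tr p{\code{do}~P}q}\rn{do}
\qquad
\frac{\tr p{[h]}{q^\flat}}{\tr p{\code{call}~h}q}\rn{sub}\\[1ex]
\frac{\tr{p_i}Pq\quad(i\in J)}{\tr{\bigcup_i p_i}Pq}\rn{$\lor$}\qquad
\frac{\tr pP{q_i}\quad(i\in J)}{\tr pP{\bigcap_i q_i}}\rn{$\land$}\\[1ex]
\frac{p'\subseteq p\quad\tr pPq\quad q\subseteq q'}{\tr{p'}P{q'}}\rn{csq}
\end{gather*}
\end{table}

Table~\ref{tab:rules} restates the rules of \cite[Table~1 and Thm.~1]{BP}
in this notation, with some weakening absorbed into them. No labels are in
scope, so there are no $\code{goto}$ assumptions. The last three rules are
\emph{structural}, and each construct has exactly one other rule. Every
rule preserves truth.

A derivation is a well-founded tree of inferences. We write $\vdash$ for
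derivability, and $\vdash_d$ for derivability \emph{at depth} $d$, meaning
that no branch contains more than $d$ inferences with infinite $J$. By
K\"onig's lemma, depth $0$ means finite. We may take $X$ to consist of the
variables of the triple and its subroutines, because $0$ can be substituted
for any others throughout a derivation.

Say that a set of states $A$ \emph{touches} a set $A'$ if every definable
superset of $A$ meets $A'$. Two disjoint sets can touch, and the logic then
has no assertion with which to keep them apart. The model records the
consequences.

\begin{definition}
The family of relations $\mdl P\subseteq S\times T$ is the greatest
solution of the conditions in Table~\ref{tab:model}.
\end{definition}

\noindent
The conditions are monotone in the relations they mention. In the loop
clause, for instance, enlarging $\mdl P$ leaves fewer invariants and gives
each of them more exits. So the greatest solution exists. For non-recursive
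programs the table is simply an inductive definition.

\begin{table}[t]
\caption{The model. An \emph{invariant} of $P$ is a definable set $I$ with
$\mdl P(I)_\N\subseteq I$. Its \emph{exits} are the outcomes $\N s'$ with
$\B s'\in\mdl P(I)$, together with the members of $\mdl P(I)$ that have
colour $\R$ or some $\E_k$.}
\label{tab:model}
\small\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\qquad}p{0.66\textwidth}}
Program & has the transition $s\mapsto t$ if and only if\\\hline
atomic $P$ & $t\in\sem P(s)$\\
$b\to P$ & $s$ satisfies $b$ and $t\in\mdl P(s)$\\
$P\shortmid Q$ & $t\in\mdl P(s)\cup\mdl Q(s)$\\
$P;Q$ & $t\in\mdl P(s)$ and its colour is not $\N$, or
  $\mdl P(s)_\N$ touches $\{s'\mid t\in\mdl Q(s')\}$\\
$\code{try}~P~\code{catch}(k)~Q$ & the same holds with $\E_k$ in place of $\N$\\
$\code{do}~P$ & $t$ is an exit of every invariant of $P$ that contains $s$\\
$\code{call}~h$ & $\mdl{[h]}(s)\not\subseteq(\bar t\,)^\flat$
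\end{tabular}
\end{table}

The \emph{height} of a non-recursive program is that of its syntax tree,
with $[h]$ as the child of $\code{call}~h$ and with atomic statements of
height $1$.

\begin{theorem}[Soundness and completeness]\label{thm:model}
For every program $P$,
\[
\vdash\tr pPq\quad\text{if and only if}\quad\mdl P(p)\subseteq q ,
\]
and $\sem P\subseteq\mdl P$. If $P$ is non-recursive and has height $\ell$,
then every derivable triple about $P$ is derivable at depth $2\ell$.
\end{theorem}
\begin{proof}
Let $\Phi$ be the operator on families $M=(M_P)$ of relations that is
defined by Table~\ref{tab:model}. Call $\tr pPq$ valid in $M$ if
$M_P(p)\subseteq q$. Then:
\begin{quote}
$(*)$\quad $t\notin\Phi(M)_P(s)$ if and only if some instance of the rule
for $P$ has premises valid in $M$ and a conclusion that denies
$s\mapsto t$.
\end{quote}
This is immediate for atomic $P$. In any other such instance we can enlarge
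$q$ to $\bar t$ and, except in [do], shrink $p$ to $\{s\}$, keeping the
premises valid. Their validity for some choice of $m$, or of $p$ in [do],
is then exactly the negation of the table entry.

Structural rules preserve validity in any family, and by $(*)$ the other
rules preserve validity in any fixpoint of $\Phi$. This proves `only if'.

For the converse, let $U_P$ be the set of pairs $(s,t)$ for which
$\tr sP{\bar t}$ is underivable. A triple $\tr pPq$ valid in $U$ is
derivable: apply [$\land$] over $t\notin q$ and then [$\lor$] over
$s\in p$. So if $t\notin\Phi(U)_P(s)$, the premises supplied by $(*)$ are
derivable, and [csq] gives $t\notin U_P(s)$. Thus $U\subseteq\Phi(U)$, and
$U$ lies below the greatest fixpoint. A triple valid in the model is
therefore valid in $U$, and derivable.

If $t\notin\mdl P(s)$ then $\tr sP{\bar t}$ is derivable, hence true, so
$t\notin\sem P(s)$. Finally, $(*)$ obtains each valid $\tr sP{\bar t}$ from
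valid triples about programs of smaller height. One [$\land$] and one
[$\lor$] give every valid triple about $P$, and the depth bound follows by
induction. \qed
\end{proof}

The next three lemmas are our means of calculating in the model.

\begin{lemma}\label{lem:seq}
$\mdl{P;Q}(s)$ contains $\mdl Q(\mdl P(s)_\N)$ and the non-normal outcomes
in $\mdl P(s)$. If $\mdl P(s)_\N$ is definable, it contains nothing else.
\end{lemma}
\begin{proof}
A set touches every set that it meets. A definable set touches no others.
\qed
\end{proof}

\begin{lemma}\label{lem:term}
If a deterministic program $P$ started in $s$ terminates with outcome $t$,
then $\vdash_0\tr sPt$ and $\mdl P(s)=\{t\}$.
\end{lemma}
\begin{proof}
Use induction on the length of the run, counting a step for each construct
entered. In [seq] and [try], take $m$ to be the singleton state passed on,
or $\emptyset$ if there is none. In [do], take the finite set of states
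visited at the head of the loop, and combine the triples for the separate
iterations by a finite [$\lor$]. Calls are unfolded by [sub]. Code that is
not executed has precondition $\emptyset$ and is covered by the empty
[$\lor$]. The second statement follows from Theorem~\ref{thm:model}. \qed
\end{proof}

\begin{lemma}\label{lem:frame}
Let $P$ be non-recursive, and let every assignment in $P$ and its
subroutines map the definable set $m$ into itself. Then
$\vdash_0\tr mP{\col(P)\times m}$.
\end{lemma}
\begin{proof}
By induction on height, with $m$ as every intermediate assertion and every
loop invariant. \qed
\end{proof}

As with the $\omega$-rule of arithmetic, each level of infinite inference
costs at most two quantifiers. For the arithmetical and analytical
hierarchies we refer to \cite{Rogers}.

\begin{proposition}\label{prop:upper}
The set $D_d$ of triples derivable at depth $d$ is $\Sigma^0_{2d+1}$, by a
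formula computable from $d$.
\end{proposition}
\begin{proof}
$D_0$ is recursively enumerable because Presburger arithmetic is decidable.
Call $\tr pPq$ \emph{$d$-basic} if $\tr sPq\in D_d$ for all $s\in p$, or
$\tr pP{\bar t}\in D_d$ for all $t\notin q$. By induction this is a
$\Pi^0_{2d+2}$ condition. Every $d$-basic triple is in $D_{d+1}$. By [csq],
the conclusion of any infinite inference with premises in $D_d$ is
$d$-basic. Cutting a derivation at the infinite inferences nearest its root
leaves a finite tree. Hence $D_{d+1}$ consists of the triples finitely
derivable from $d$-basic ones, and is $\Sigma^0_{2d+3}$. \qed
\end{proof}

\section{False alarms for deterministic programs}
\label{sec:det}

We will build programs that, in the model, toss a coin, guess a number and
evaluate quantifiers. All are deterministic and contain no calls. The
formal conclusions are collected after the constructions.

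The language simulates counter machines \cite{Minsky}, so we may use total
computable functions in assignments and decidable conditions in
conditionals. Each such use abbreviates code with its own work variables.
That code terminates normally from every state and leaves its work
variables zero, in the case of a conditional before the chosen branch
begins. From a single state in which they are already zero, it behaves like
a primitive statement, both in the model and in derivations, at no cost in
depth (Lemmas~\ref{lem:seq} and~\ref{lem:term}). Work variables, and
variables introduced as fresh in a construction, are \emph{private} to it.
A state is \emph{clean} for a program if the program's private variables
are zero in it. A named program is always treated as bracketed.

Given $P$, and with $u,v,c$ fresh, let $\Walk(P)$ be
\[
\begin{array}{l@{~}l}
\code{do}&\code{if}~v<u^2~\code{then}~(u{=}0;\,v{=}0;\,c{=}0;\,\code{break})\\
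&\code{else}~\code{if}~v>u^2~\code{then}~(u{=}0;\,v{=}0;\,c{=}1;\,\code{break})\\
&\code{else}~(P;\ v{=}v+2u+1;\ u{=}u+1).
\end{array}
\]
We allow $P$ to refer to these three variables. Unless $P$ interferes, a
real run from a clean state stays on the parabola and reaches neither of
the two breaks.

\begin{lemma}\label{lem:walk}
Let $s$ be clean for $\Walk(P)$, and put $s_j=s[u\mapsto j,v\mapsto j^2]$.
If $\N s_j\in\mdl P(s_j)$ for all $j\ge0$, then $\mdl{\Walk(P)}(s)$
contains both $\N s$ and $\N s[c\mapsto1]$.
\end{lemma}
\begin{proof}
Let $I$ be an invariant of the loop body that contains $s=s_0$. By
Lemma~\ref{lem:seq} it contains every $s_j$. So the definable set
\[
I'=\{(a,b)\mid a\ge0,\ s[u\mapsto a,v\mapsto b]\in I\}
\]
contains every $(j,j^2)$. If it had no point with $b<a^2$, then
$a^2=\min\{b\mid(a,b)\in I'\}$ would define squaring, contrary to
Proposition~\ref{prop:parabola}. So it has such a point. From the
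corresponding state the body really breaks, in state $s$, and hence $\N s$
is an exit of $I$. The same argument with $\max$ gives a point with
$b>a^2$, and the exit $\N s[c\mapsto1]$. \qed
\end{proof}

\begin{example}\label{ex:coin}
From a clean state $s$, the program $\Walk(\code{skip})$ runs for ever. In
the model it can terminate with $c=0$ and with $c=1$. So the true triple
$\tr s{\Walk(\code{skip})}\bot$ is underivable. With the assertion language
as defined there, the completeness theorem of \cite{BP} thus fails for
infinite index sets as well as for finite ones.
\end{example}

Repeated tosses of this coin yield any number. Let $\Guess(y)$ be the loop
\[
\code{do}~\bigl(\Walk(\code{skip});\
\code{if}~c=0~\code{then}~\code{break}~\code{else}~(c{=}0;\,y{=}y+1)\bigr)
\]
followed by assignments of zero to its private variables, which do not
include $y$.

\begin{lemma}\label{lem:guess}
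Let $s$ be clean for $\Guess(y)$ and have $y=0$, and put
$G=\{s[y\mapsto j]\mid j\ge0\}$. Then
\[
\sem{\Guess(y)}(s)=\emptyset,\qquad
\vdash_0\tr s{\Guess(y)}{\N G},\qquad
\mdl{\Guess(y)}(s)=\N G .
\]
\end{lemma}
\begin{proof}
The first walk never ends. For the derivation, apply Lemma~\ref{lem:frame}
to the loop, with the set of states that have $y\ge0$ and agree with $s$
outside $y$ and the private variables. The final assignments map that set
onto $G$. Conversely, by Lemma~\ref{lem:walk}, the loop body has
transitions from $s[y\mapsto j]$ to $\B s[y\mapsto j]$ and to
$\N s[y\mapsto j+1]$. So an invariant containing $s$ contains $G$ and has
all of $\N G$ among its exits. \qed
\end{proof}

\begin{example}
Bracketing matters. Let $P$ be $\Guess(y)$, let $Q$ be $w{=}y^2$, and let
$Q'$ be
\[
\code{if}~w=y^2~\code{then}~(\code{do}~\code{skip})~\code{else}~(y{=}0;\,w{=}0).
\]
Start from the all-zero state $s$. Lemma~\ref{lem:seq} gives
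$\mdl{P;(Q;Q')}(s)=\emptyset$. But the states after $P;Q$ form half a
parabola, which touches the set of clean states with $w\ne y^2$. Hence
$\N s\in\mdl{(P;Q);Q'}(s)$.
\end{example}

\begin{definition}
Let $A\subseteq\mathbb N^r$. A \emph{test of depth $d$} for $A$ is a
deterministic program $\Test_A(\vec x)$ without calls, with
$\col=\{\N\}$, that assigns only to its private variables and has the
following properties. For every clean state $s$ in which the arguments
$\vec x$ have a value $\vec a\in\mathbb N^r$:
\begin{itemize}
\item[(i)] $\vdash_0\tr s{\Test_A}{\N s}$;
\item[(ii)] if $\vec a\in A$ then $\N s\in\mdl{\Test_A}(s)$;
\item[(iii)] if $\vec a\notin A$ then $\vdash_d\tr s{\Test_A}\bot$.
\end{itemize}
\end{definition}

\noindent
In the model, then, a test acts on such states exactly as a guard for $A$
would.

\begin{proposition}\label{prop:test}
Every $\Pi^0_{2d+1}$ set has a test of depth $d$, computable from a
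defining formula.
\end{proposition}
\begin{proof}
Such a formula has a decidable matrix and a prefix
$\forall\exists\forall\cdots\forall$ with $d$ existential quantifiers. We
work outwards from the matrix. In each case we give a program satisfying
(ii) and (iii), and follow it by assignments of zero to all its private
variables. These preserve (ii) and (iii). They also secure (i), by
Lemma~\ref{lem:frame} for the set of states that agree with $s$ outside the
private variables.

\smallskip\noindent{\bf Case $A$ decidable.}
Take
$\code{if}~\vec x\in A~\code{then}~\code{skip}~\code{else}~(\code{do}~\code{skip})$.
The invariant $\{s\}$ proves $\tr s{\code{do}~\code{skip}}\bot$, so the
depth is $0$.

\smallskip\noindent{\bf Case $A=\{\vec a\mid\forall j.\,(\vec a,j)\in A'\}$.}
Let $\Test_{A'}$ have depth $d$, and take $\Walk(\Test_{A'}(\vec x,u))$.
Property (ii) is Lemma~\ref{lem:walk}. For (iii), choose $j$ with
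$(\vec a,j)\notin A'$, and let $s_i$ be as in that lemma. For $i<j$,
property (i) of $\Test_{A'}$ gives a finite derivation for the loop body
with precondition $s_i$ and postcondition $\N s_{i+1}$. Property (iii)
gives one of depth $d$ with precondition $s_j$ and postcondition $\bot$. A
finite [$\lor$], and [do] with invariant $\{s_0,\dots,s_j\}$, complete the
derivation. The depth remains $d$.

\smallskip\noindent{\bf Case $A=\{\vec a\mid\exists j.\,(\vec a,j)\in A'\}$.}
Let $\Test_{A'}$ have depth $d$, and take $\Guess(y);\Test_{A'}(\vec x,y)$
with $y$ fresh. Property (ii) follows from Lemmas~\ref{lem:seq}
and~\ref{lem:guess}. If $\vec a\notin A$, then
$\vdash_d\tr{s[y\mapsto j]}{\Test_{A'}}\bot$ for every $j\ge0$. One
infinite [$\lor$] gives the precondition $G$, and Lemma~\ref{lem:guess}
with [seq] finishes the derivation at depth $d+1$. \qed
\end{proof}

We can now say how far the model of a deterministic program may depart from
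its behaviour. Fix a variable $x$, and let $\sigma_n$ be the state in which
$x=n$ and all other variables are zero.

\begin{theorem}[False alarms]\label{thm:alarms}
Let $f$ be a partial function on $\mathbb N$ and let
$\rho\subseteq\mathbb N\times\mathbb N$. The following are equivalent.
\begin{itemize}
\item[(a)] Some non-recursive deterministic program $P$ satisfies, for all
$n\in\mathbb N$,
\[
\sem P(\sigma_n)=\{\N\sigma_j\mid f(n)=j\},\qquad
\mdl P(\sigma_n)=\{\N\sigma_j\mid(n,j)\in\rho\}.
\]
\item[(b)] $f$ is partial computable, $\rho$ is arithmetical, and
$\rho(n)=\{f(n)\}$ whenever $f(n)$ is defined.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a). Then $P$ computes $f$, the relation $\rho$ is arithmetical by
Theorem~\ref{thm:model} and Proposition~\ref{prop:upper}, and the last
condition is Lemma~\ref{lem:term}.

Assume (b), and fix a machine for $f$. Define
\[
\begin{array}{l@{~}l}
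Q:&\code{if}~\text{the machine halts on $x$ within $u$ steps}\\
  &\code{then}~(x{=}\text{its output};\,u{=}0;\,v{=}0;\,c{=}2;\,\code{break})
   ~\code{else}~\code{skip},\\[1ex]
P:&\Walk(Q);\ \code{if}~c=2~\code{then}~c{=}0\\
  &\code{else}~(c{=}0;\ \Guess(y);\ \Test_\rho(x,y);\ x{=}y;\ y{=}0),
\end{array}
\]
where $u,v,c$ belong to the displayed walk. If $f(n)$ is defined, $P$ runs
from $\sigma_n$ to $\N\sigma_{f(n)}$, and Lemma~\ref{lem:term} applies.

Otherwise the real walk never ends. In the model it has the outcomes
$\N\sigma_n$ and $\N\sigma_n[c\mapsto1]$, by Lemma~\ref{lem:walk}. It has
no others: the loop body terminates from every state of
$\{\sigma_n[u\mapsto a,v\mapsto b]\mid a\ge0\}$, so Lemma~\ref{lem:term}
shows that this set is an invariant with just those two exits. Both
outcomes lead to the $\code{else}$ branch, and to $\Guess(y)$ in state
$\sigma_n$. The set of outcomes of the guess is definable, and from each of
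them the test has at most one outcome. Thus Lemma~\ref{lem:seq} applies
with equality at each step of the sequence, and gives
$\{\N\sigma_j\mid(n,j)\in\rho\}$. \qed
\end{proof}

\begin{example}
Let $f(n)=1$ if machine $n$ halts, with $f(n)$ undefined otherwise. Let
$\rho$ be the graph of the characteristic function of the halting set. On
the inputs $\sigma_n$, the derivable triples about $P$ are exactly those
that would be true of a program deciding the halting problem.
\end{example}

\begin{theorem}[Hierarchy]\label{thm:hier}
For each $d\ge0$, the set $D_d$ is $\Sigma^0_{2d+1}$-complete and
$D_d\subsetneq D_{d+1}$. The set of derivable triples about non-recursive
programs is many-one equivalent to true first-order arithmetic. The lower
bounds and the strict inclusions are witnessed by true triples about
deterministic programs without calls.
\end{theorem}
\begin{proof}
Let $\Spin$ be $\Walk(\code{skip})$ followed by the zeroing of its private
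variables. It never terminates from $\sigma_n$. However,
Lemmas~\ref{lem:frame} and~\ref{lem:walk} give
$\vdash_0\tr{\sigma_n}\Spin{\N\sigma_n}$ and
$\mdl\Spin(\sigma_n)=\{\N\sigma_n\}$. For a $\Pi^0_{2d+1}$ set
$A\subseteq\mathbb N$, consider
\begin{equation}\label{eq:hard}
\tr{\sigma_n}{\Spin;\Test_A(x)}\bot .
\end{equation}
This triple is true for every $n$. By Proposition~\ref{prop:test}, it is in
$D_d$ when $n\notin A$, and is underivable when $n\in A$. With
Proposition~\ref{prop:upper}, this proves that $D_d$ is
$\Sigma^0_{2d+1}$-complete.

If $A$ is $\Pi^0_{2d+3}$-complete, the derivable triples \eqref{eq:hard}
lie in $D_{d+1}$. They cannot all lie in $D_d$, since the complement of $A$
is not $\Sigma^0_{2d+1}$.

Given a sentence $\varphi$ of arithmetic, take $A=\{n\mid\lnot\varphi\}$
and $n=0$. Then \eqref{eq:hard} is computable from $\varphi$, and is
derivable exactly when $\varphi$ is true. Conversely, a triple about a
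non-recursive program of height $\ell$ is derivable exactly when it is in
$D_{2\ell}$, and Proposition~\ref{prop:upper} expresses that by a sentence
computable from the triple. \qed
\end{proof}

The only limitation of the assertion language used in analysing
\eqref{eq:hard} was that it cannot define squaring. The same reductions
therefore work for any first-order expansion of Presburger arithmetic in
which squaring remains undefinable.

\section{False alarms for recursive programs}
\label{sec:rec}

The rule [sub] merely unfolds a call. So that our result does not depend on
that weakness, we also allow a strong form of induction over calls.

A \emph{hypothesis} $H$ assigns a definable relation
$H_g\subseteq S\times T$ to each subroutine $g$. Triples are now derived
under a finite set $\Delta$ of hypotheses, which the rules of
Table~\ref{tab:rules} leave unchanged. Whenever $H_h(p)\subseteq q$, the
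triple $\tr p{\code{call}~h}q$ may be inferred under $\Delta$ in two
further ways:
\begin{description}
\item[{\rm[hyp]}] with no premises, if $H\in\Delta$;
\item[{\rm[rec]}] from the premises $\tr s{[g]}{H_g(s)^\flat}$ under
$\Delta\cup\{H\}$, for all $g$ and all $s$ with $H_g(s)\ne T$.
\end{description}
A triple is derivable if it is derivable under $\emptyset$. Hoare's
finitary recursion rule \cite{Hoare} assumes
$\tr{p_g}{\code{call}~g}{q_g}$ for each $g$ in order to prove
$\tr{p_g}{[g]}{q_g^\flat}$ for each $g$. It is the case in which $H_g(s)$
is $q_g$ for $s\in p_g$ and is $T$ otherwise. The general form also lets a
hypothesis relate final values to initial ones, and lets every consequence
of it be used.

\begin{theorem}[Recursion]\label{thm:rec}
Take the rules of Table~\ref{tab:rules}, alone, or with Hoare's rule, or
with {\rm[hyp]} and {\rm[rec]}. In each case the set of derivable triples
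is $\Pi^1_1$-complete. Indeed, for every $\Sigma^1_1$ set
$A\subseteq\mathbb N$ there is a deterministic subroutine $h$ such that
$\tr{\sigma_n}{\code{call}~h}\bot$ is true for all $n$, and is underivable
exactly when $n\in A$.
\end{theorem}
\begin{proof}
Given [csq], the rules [$\lor$] and [$\land$] can be restricted to the
families of all $\{s\}$ with $s\in p$ and all $\bar t$ with $t\notin q$.
Closure of a set of judgements under the rules is then an arithmetical
condition. A judgement is derivable when it belongs to every closed set, so
derivability is $\Pi^1_1$.

By Kleene's normal form \cite{Rogers}, there is a decidable predicate $C$
such that $n\in A$ if and only if some $\alpha\in\mathbb N^{\mathbb N}$
satisfies $C(n,\tau)$ for all its finite prefixes $\tau$. Identify finite
sequences with numerical codes, the empty sequence having code $0$, and
write $\tau\cdot j$ for $\tau$ extended by $j$. Let $\Zero$ assign $0$ to
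every variable. With new variables $\hat u,\hat v,w,y$, let $[h]$ be
\[
\begin{array}{l}
\code{if}~\hat v\ne\hat u^2~\code{then}~(\Zero;\,\code{return})\\
\code{else}~\bigl((\code{if}~C(x,w)~\code{then}~\code{skip}~\code{else}~
  (\code{do}~\code{skip}));\ \Guess(y);\\
\qquad\ \ w{=}w\cdot y;\ y{=}0;\ \hat v{=}\hat v+2\hat u+1;\
  \hat u{=}\hat u+1;\ \code{call}~h;\ \code{return}\bigr).
\end{array}
\]
A real run from $\sigma_n$ remains for ever in $\code{do}~\code{skip}$ or
in $\Guess(y)$, so the triple is true. For a sequence $\tau$ of length $i$,
put $s_\tau=\sigma_n[w\mapsto\tau,\hat u\mapsto i,\hat v\mapsto i^2]$.

\medskip\noindent{\bf Case $n\notin A$.}
The sequences $\tau$ all of whose proper prefixes satisfy $C(n,-)$ form a
well-founded tree. We derive $\tr{s_\tau}{\code{call}~h}\bot$ by induction
over this tree, using only Table~\ref{tab:rules}. By [sub], it suffices to
treat the body. If $C(n,\tau)$ fails, the body reaches
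$\code{do}~\code{skip}$ and the derivation is finite. Otherwise, let $Q$ be
the code that follows $\Guess(y)$. Its four assignments take
$s_\tau[y\mapsto j]$ to $s_{\tau\cdot j}$, so the induction hypothesis
gives $\vdash\tr{s_\tau[y\mapsto j]}Q\bot$ for every $j\ge0$. Apply
[$\lor$] and Lemma~\ref{lem:guess}. At the root of the tree,
$s_\tau=\sigma_n$.

\medskip\noindent{\bf Case $n\in A$.}
Here we allow all the rules. Choose a witness $\alpha$, and write $s_i$ for
$s_\tau$ when $\tau$ is its prefix of length $i$.

We first trace denials through derivations. If the conclusion of a
structural rule denies $s\mapsto t$, so does one of its premises. By
well-foundedness, a derivation denying $s\mapsto t$ thus has a
subderivation, about the same program and under the same $\Delta$, that
denies it and ends in a non-structural rule. For a conditional, this leads
through [dsj] and [grd] to a denial for the branch taken. For $P;Q$ with no
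calls in $P$, the left premise of [seq] is derived from
Table~\ref{tab:rules} alone, so $\mdl P(s)_\N\subseteq m$ by
Theorem~\ref{thm:model}. The right premise then denies $s'\mapsto t$ for
every $s'\in\mdl P(s)_\N$. Applied to $[h]$, this gives two facts.
\begin{itemize}
\item[(1)] If $\hat v\ne\hat u^2$ in $s$, no derivation denies
$s\mapsto\R\sigma_0$ for $[h]$.
\item[(2)] A derivation that denies $s_i\mapsto\R\sigma_0$ for $[h]$ has a
subderivation, under the same $\Delta$, that denies
$s_{i+1}\mapsto\N\sigma_0$ for $\code{call}~h$.
\end{itemize}
For (1), we would otherwise reach a denial of a real transition of
$\Zero;\code{return}$. For (2), follow the guess $y=\alpha(i)$ to a denial
of $s_{i+1}\mapsto\R\sigma_0$ for $\code{call}~h;\code{return}$ that ends
in [seq]. Its right premise is a true triple $\tr m{\code{return}}q$ with
$\R\sigma_0\notin q$. So $\sigma_0\notin m$, and its left premise is the
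denial required.

We claim that \emph{if a derivation under $\Delta$ denies
$s_i\mapsto\N\sigma_0$ for $\code{call}~h$, then
$\N\sigma_0\notin H_h(s_j)$ for some $H\in\Delta$ and some $j\ge i$.} We
use induction on the derivation, for all $i$ and $\Delta$ at once. We may
assume that the last rule is not structural. For [hyp] the claim is
immediate. For [sub], the premise denies $s_i\mapsto\R\sigma_0$, and we
apply (2) and the induction hypothesis.

Suppose that the last rule is [rec], with hypothesis $H$. The set
\[
V=\{s\mid\N\sigma_0\notin H_h(s)\}
\]
is definable and contains $s_i$. For each $s\in V$ there is a premise
denying $s\mapsto\R\sigma_0$ for $[h]$. By (1), the projection of $V$ on
$(\hat u,\hat v)$ lies in the parabola, so it is finite by
Proposition~\ref{prop:parabola}. There is therefore a greatest $i'\ge i$
with $s_{i'}\in V$. Apply (2) and the induction hypothesis to the premise
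for $s_{i'}$. We obtain $H'\in\Delta\cup\{H\}$ and $j>i'$ with
$\N\sigma_0\notin H'_h(s_j)$. The choice of $i'$ excludes $H'=H$, so
$H'\in\Delta$, and the claim is proved.

A derivation of $\tr{\sigma_n}{\code{call}~h}\bot$ would deny
$s_0\mapsto\N\sigma_0$ under $\Delta=\emptyset$, which the claim forbids.
Taking $A$ to be $\Sigma^1_1$-complete finishes the proof. \qed
\end{proof}

No real run from $\sigma_n$ ever reaches the recursive call. The whole tree
search takes place along transitions that the logic is unable to rule out.

\section{Completeness for clocked programs}
\label{sec:clock}

Algorithmic logic obtains completeness from an infinitary rule with one
premise for each number of iterations of a loop \cite{MS}. The rules of NRB
range over states and have no access to that number. If the number is made
part of the state, the classical argument can be adapted, as we now show.

Let $P$ be any program, possibly nondeterministic, and let $z$ be a
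variable that occurs in neither $\tr pPq$ nor the subroutines. Form $P^z$
by inserting $z{=}z+1$ at the start of every loop body and subroutine body.
The outcomes are unchanged except in $z$. If $P$ is recursive we admit
Hoare's rule. Lemma~\ref{lem:frame} then still holds, by assuming
$\tr m{\code{call}~g}{\col(\code{call}~g)\times m}$ for every $g$.

Fix $n\ge0$ and let $\Lambda$ be the set of states with $z>n$. For a
fragment $Q$ of the clocked program or its subroutines, put
\[
\post(Q,m)=\sem Q(m)\cup(\col(Q)\times\Lambda).
\]
Since $z$ never decreases, $\sem Q(\Lambda)\subseteq\col(Q)\times\Lambda$.
So adding states of $\Lambda$ to $m$ does not alter $\post(Q,m)$. We claim
that, if $j\ge0$ and $m$ is a definable set of states with $z>n-j$, then
$\post(Q,m)$ is definable and $\tr mQ{\post(Q,m)}$ has a finite derivation.

The proof is by induction on $j$ and, within that, on $Q$. For $j=0$ it is
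Lemma~\ref{lem:frame} for $\Lambda$. For $j>0$, atomic statements, guards
and choices are immediate, and three cases remain.

\medskip\noindent{\bf Case $Q_1;Q_2$.}
The set $m'=\post(Q_1,m)_\N$ is definable and again satisfies $z>n-j$. The
required postcondition is the union of $\post(Q_2,m')$ with the non-normal
part of $\post(Q_1,m)$. Apply [seq] with intermediate assertion $m'$. The
argument for $\code{try}$ is the same, with $\E_k$ in place of $\N$.

\medskip\noindent{\bf Case $\code{do}~Q_1$.}
Put $m_0=m$ and $m_{i+1}=\post(Q_1,m_i)_\N$. These sets are definable by
the inner induction. Each iteration increases $z$, so $z>n-j+i$ throughout
$m_i$ for $i\le j$, and in particular $m_j\subseteq\Lambda$. The definable
set $I=m_0\cup\dots\cup m_{j-1}\cup\Lambda$ thus consists of $\Lambda$ and
the states really reached from $m$ at the head of the loop. The inner
induction gives $\tr I{Q_1}{\post(Q_1,I)}$, and the normal component of
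this postcondition lies in $I$. Drop that component, recolour $\B$ as $\N$,
and add $\N\Lambda$. The result is $\post(\code{do}~Q_1,m)$, so [do] and
[csq] apply.

\medskip\noindent{\bf Case $\code{call}~g$.}
The body is $z{=}z+1;Q_1$. The increment takes $m$ to a definable set $m'$
with $z>n-(j-1)$, so the outer induction applies to $Q_1$ and $m'$. The set
$\post(Q_1,m')$ has no outcomes of colour $\N$ or $\B$. Recolouring $\R$ as
$\N$ and adding $\col(\code{call}~g)\times\Lambda$ turns it into
$\post(\code{call}~g,m)$, so [sub] applies.

\medskip
This proves the claim. If $\tr pPq$ is true, taking $j=n+1$ gives a finite
derivation of $\tr{p\land z=0}{P^z}{q\lor z>n}$ for each $n$. The
conjunction of these postconditions is $q$. Together with the soundness of
the rules, we have the following.

\begin{theorem}[Completeness with a clock]
The triple $\tr pPq$ is true if and only if $\tr{p\land z=0}{P^z}q$ is
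derivable, where Hoare's rule is admitted if $P$ is recursive. A single
infinite inference suffices, namely a conjunction at the root.
\end{theorem}

\section{Summary}

For goto-free programs with Presburger assertions, the infinitary NRB logic
is sound and complete for a model that passes from one set of states to
another whenever no assertion separates them. The model is exact on the
terminating inputs of deterministic programs, and can realise any
arithmetical relation on the others. Derivability is equivalent to true
arithmetic without recursion and is $\Pi^1_1$-complete with it. Once a
program carries a clock, and Hoare's rule is available for recursion, one
infinite conjunction proves every true specification of the original
program.

\begin{thebibliography}{13}

\bibitem{AP}
K.~R. Apt and G.~D. Plotkin.
Countable nondeterminism and random assignment.
\emph{J. ACM}, 33(4):724--767, 1986.

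\bibitem{BT82}
J.~A. Bergstra and J.~V. Tucker.
Some natural structures which fail to possess a sound and decidable
Hoare-like logic for their while-programs.
\emph{Theoret. Comput. Sci.}, 17:303--315, 1982.

\bibitem{BT84}
J.~A. Bergstra and J.~V. Tucker.
The axiomatic semantics of programs based on Hoare's logic.
\emph{Acta Informatica}, 21:293--320, 1984.

\bibitem{BP}
P.~T. Breuer and S.~J. Pickin.
Soundness and completeness of the NRB verification logic.
arXiv:1306.5585, 2013.

\bibitem{Cook}
S.~A. Cook.
Soundness and completeness of an axiom system for program verification.
\emph{SIAM J. Comput.}, 7(1):70--90, 1978.

\bibitem{Cousot}
P.~Cousot.
Nonstandard axiomatic semantics.
arXiv:2608.22998, 2026.

\bibitem{GS}
S.~Ginsburg and E.~H. Spanier.
Semigroups, Presburger formulas, and languages.
\emph{Pacific J. Math.}, 16(2):285--296, 1966.

\bibitem{Hoare}
C.~A.~R. Hoare.
Procedures and parameters: an axiomatic approach.
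In \emph{Symposium on Semantics of Algorithmic Languages}, Lecture Notes in
Mathematics 188, pages 102--116. Springer, 1971.

\bibitem{Minsky}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{MS}
G.~Mirkowska and A.~Salwicki.
\emph{Algorithmic Logic}.
PWN and Reidel, 1987.

\bibitem{Monniaux}
D.~Monniaux.
On the decidability of the existence of polyhedral invariants in transition
systems.
\emph{Acta Informatica}, 56(4):385--389, 2019.

\bibitem{Rogers}
H.~Rogers, Jr.
\emph{Theory of Recursive Functions and Effective Computability}.
McGraw-Hill, 1967.

\bibitem{Shoham}
S.~Shoham.
Undecidability of inferring linear integer invariants.
arXiv:1812.01069, 2018.

\end{thebibliography}

\end{document}
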